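\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\tk}{\tilde\kappa}
\newcommand{\te}{\tilde\epsilon}
\newcommand{\Pb}{\bar\Phi}

\title{A Short Proof of Uniform Efficiency in the Simulation of\\ Extremes of Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Xu showed that a single importance sampling measure estimates, at polynomial cost, the tail of the supremum of a H\"older continuous Gaussian random field for a whole class of mean and variance functions. Their proof rests on an overshoot estimate for the continuous supremum, the Borell--TIS inequality and Dudley's entropy bound. We give a short proof that needs none of these. It compares each lattice with the next finer one, using only Gaussian regression, one-dimensional normal tail bounds and a union bound, and it yields better exponents. We also show by example that two details of the original statements need correction.
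\end{abstract}

\section{Introduction}

Let $\{f(t):t\in T\}$ be a centered, unit-variance Gaussian random field on a nonempty compact set $T\subset\mathbb R^d$. The quantity to be computed is
\[
w_{\sigma,\mu}(b)=P\Big(\sup_{t\in T}\{\sigma(t)f(t)+\mu(t)\}>b\Big),
\]
where $b$ is large and the functions $\sigma$ and $\mu$ range over a H\"older class.

Analytic approximations of such probabilities are treated in \cite{AT,Pit}. On the computational side, Adler, Blanchet and Liu \cite{ABL} gave a polynomial-time importance sampling scheme for a fixed pair $(\sigma,\mu)$, and Li and Liu \cite{LL} reached constant cost under further assumptions on the local structure of the field. Li and Xu \cite{LX} constructed one sampling measure that serves all pairs in the class. Their main result \cite[Theorems 1 and 2]{LX} bounds the discretization bias and the second moment of the estimator, uniformly over the class.

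The bias is the harder part. In \cite{LX} it is split in two. The event that the supremum barely exceeds $b$ is handled by quoting the overshoot estimate \cite[Proposition 6.5]{ABL}. The event that the field oscillates between lattice points is handled by applying Dudley's bound and the Borell--TIS inequality to the field of increments, and the outcome is then compared with a lower bound for $w_{\sigma,\mu}(b)$.

We prove the result without these tools, by making two changes. First, we divide by $\sigma(t)$, so that all variances equal one and $(\sigma,\mu)$ enters only through a threshold function. Second, we compare the lattice of mesh $1/N$ with the lattice of mesh $1/(2N)$, instead of with $T$. Each estimate then involves finitely many normal variables, and each error term is a multiple of $w_{\sigma,\mu}(b)$ from the outset. A geometric series finishes the proof.

The ingredients have precedents. The monotonicity behind Lemma~\ref{lem:over} goes back to Ylvisaker \cite{Y}. The lemma is an integrated form of a density bound used by Chernozhukov, Chetverikov and Kato \cite[Comment 6]{CCK}, and of Nazarov's facet inequality \cite{N}, \cite[Lemma 2]{CCKn}; scaling to unit variance is standard in that literature. Lemma~\ref{lem:pair} is the usual regression on a high value \cite{Pit}. Borovkov, Mishura, Novikov and Zhitlukhin \cite[Theorem 2]{BMNZ} telescope over nested lattices to approximate expected maxima. The estimator, and the rectangle used in the proof of Proposition~\ref{prop:disc}, come from \cite{LX}. Our contribution is to telescope the tail probabilities themselves, which lets these elementary facts carry the whole proof. Both lemmas are proved in full.

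Section~\ref{sec:eff} fixes the efficiency criteria. Section~\ref{sec:main} describes the estimator and states the results. Section~\ref{sec:ex} gives two examples that explain where our statements depart from those printed in \cite{LX}. The proofs are in Section~\ref{sec:proofs}.

\section{Efficiency Criteria}\label{sec:eff}

Fix $\mu_l\le\mu_u$, $0<\sigma_l\le\sigma_u$ and $\beta,\kappa_H>0$. Let $\mathcal C$ be the class of pairs $(\sigma,\mu)$ with the following property.
\begin{itemize}
\item[C1.] The functions $\mu$ and $\sigma$ take values in $[\mu_l,\mu_u]$ and $[\sigma_l,\sigma_u]$ respectively, and
$|\sigma(s)-\sigma(t)|+|\mu(s)-\mu(t)|\le\kappa_H|s-t|^\beta$ for $s,t\in T$.
\end{itemize}
A sampling measure $Q$ may depend on $b$ but not on $(\sigma,\mu)$. It defines the estimator
\begin{equation}\label{eq:L}
L_{\sigma,\mu}(b)=\Big(\frac{dQ}{dP}\Big)^{-1}I\Big(\sup_{t\in T}\{\sigma(t)f(t)+\mu(t)\}>b\Big),
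\end{equation}
taken to be zero off the indicated event. The estimator is unbiased under $Q$ if $dQ/dP>0$ on that event.

\begin{definition}[\cite{LX}]
The measure $Q$ is \emph{uniformly polynomially efficient} of order $p$ if, for some $b_0$,
\[
\sup_{b\ge b_0,\ (\sigma,\mu)\in\mathcal C}\ \frac{\operatorname{Var}^Q L_{\sigma,\mu}(b)}{|\log w_{\sigma,\mu}(b)|^p\,w^2_{\sigma,\mu}(b)}<\infty .
\]
\end{definition}

When $T$ is infinite, the field has to be discretized, and this creates a bias. The aim is then an estimator $Z$ that, for given $\varepsilon,\delta\in(0,1)$, satisfies
\begin{equation}\label{eq:acc}
Q\big(|Z/w_{\sigma,\mu}(b)-1|>\varepsilon\big)<\delta\qquad\text{for every }(\sigma,\mu)\in\mathcal C,
\end{equation}
with a lattice size and a sample size that are polynomial in $b$, $1/\varepsilon$ and $1/\delta$.

\section{Uniformly Efficient Estimation}\label{sec:main}

\subsection{Discrete case}

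Suppose that $T$ has $M$ points. Fix $a>0$ and put $\delta_b=a/b$. Let $g$ and $h$ be probability densities on $[\sigma_l,\sigma_u+\delta_b^2]$ and $[\mu_l,\mu_u+\delta_b]$. As is implicit in \cite{LX}, they are bounded below on these intervals by a positive constant that does not depend on $b\ge1$. Uniform densities are an example. The measure $Q$ of Li and Xu is the law of the output of the following procedure.

\begin{algorithm}\label{alg}
Draw independently $\varsigma$ from $g$, $\nu$ from $h$, and $\tau$ uniformly from $T$. Then draw $f$ from $P$ conditioned on $\varsigma f(\tau)+\nu>b$.
\end{algorithm}

Write $\phi$ and $\Pb$ for the standard normal density and upper tail. Averaging over $(\varsigma,\nu,\tau)$ gives
\begin{equation}\label{eq:RN}
\frac{dQ}{dP}=\frac1M\sum_{t\in T}l(f(t)),\qquad
l(z)=\iint\frac{I\big(z>(b-\nu)/\varsigma\big)}{\Pb\big((b-\nu)/\varsigma\big)}\,g(\varsigma)h(\nu)\,d\varsigma\,d\nu .
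\end{equation}

\begin{proposition}\label{prop:disc}
There are constants $b_0$ and $\kappa_p$, independent of $T$ and of the law of $f$, such that for $b\ge b_0$ and $(\sigma,\mu)\in\mathcal C$ the estimator \eqref{eq:L} is unbiased and
\[
L_{\sigma,\mu}(b)\le\kappa_pMb^3w_{\sigma,\mu}(b).
\]
Consequently $E^QL^2_{\sigma,\mu}(b)\le\kappa_pMb^3w^2_{\sigma,\mu}(b)$.
\end{proposition}

The corresponding factor in \cite[Proposition 2]{LX} is $M^2b^6$. Since $w_{\sigma,\mu}(b)\le M\Pb((b-\mu_u)/\sigma_u)$ for large $b$, the measure $Q$ is uniformly polynomially efficient of order $3/2$.

\subsection{Continuous case}

For a general compact $T$ and an integer $N\ge1$, let $T_N=T\cap N^{-1}\mathbb Z^d$. This set has $|T_N|=O(N^d)$ points. Replacing $T$ by $T_N$ above defines $w_{\sigma,\mu,N}(b)$, $Q_N$ and $L_{\sigma,\mu,N}(b)$. The assumptions are those of \cite{LX}, with positive constants $\kappa_m,\kappa_H',\beta'$.
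\begin{itemize}
\item[C2.] For every $N$, each point of $T$ is within distance $\kappa_m/N$ of $T_N$.
\item[C3.] Almost every sample path of $f$ is continuous.
\item[C4.] The correlation $r(s,t)=Ef(s)f(t)$ satisfies
$|r(s,t)-r(s',t')|\le\kappa_H'(|s-s'|^{\beta'}+|t-t'|^{\beta'})$ for $s,s',t,t'\in T$.
\end{itemize}
Put $\beta^*=\min(\beta,\beta')$. Fix any $\varepsilon_0>0$, and define
\begin{gather*}
N_0(\varepsilon,b)=b^{\frac2{\beta^*}\left(\frac{3d}{\beta^*}+2+\varepsilon_0\right)}\varepsilon^{-\frac2{\beta^*}-\varepsilon_0},\\
q=\frac{4d}{\beta^*}\Big(\frac{3d}{\beta^*}+2+\varepsilon_0\Big)+6,\qquad q_1=\frac{4d}{\beta^*}+2d\varepsilon_0 .
\end{gather*}
The second assertions of the next two theorems contain Theorems 1 and 2 of \cite{LX}; see Remark~\ref{rem:print}.

\begin{theorem}\label{thm:bias}
Assume C1--C4. For each $\theta\in(0,\beta^*/2)$ there are constants $\kappa_0$ and $b_0$ such that
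\begin{equation}\label{eq:bias}
0\le\frac{w_{\sigma,\mu}(b)-w_{\sigma,\mu,N}(b)}{w_{\sigma,\mu}(b)}\le\kappa_0\,b\,N^{-\theta}
\end{equation}
for all $b\ge b_0$, $N\ge1$ and $(\sigma,\mu)\in\mathcal C$. In particular, for a suitable $b_0$ depending on $\varepsilon_0$, the relative bias is less than $\varepsilon/2$ whenever $b\ge b_0$, $\varepsilon\in(0,1)$, $N\ge N_0(\varepsilon,b)$ and $(\sigma,\mu)\in\mathcal C$.
\end{theorem}

\begin{theorem}\label{thm:var}
Assume C1--C4. There are constants $\kappa_c$ and $b_0$ such that
$E^{Q_N}L^2_{\sigma,\mu,N}(b)\le\kappa_cN^db^3w^2_{\sigma,\mu}(b)$
for all $b\ge b_0$, $N\ge1$ and $(\sigma,\mu)\in\mathcal C$. In particular, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:var}
E^{Q_N}L^2_{\sigma,\mu,N}(b)\le\kappa_c\,b^q\varepsilon^{-q_1}w^2_{\sigma,\mu}(b)
\end{equation}
holds for $N=\lceil N_0(\varepsilon,b)\rceil$, and indeed for all $N\le N_0(\varepsilon,b)^2$.
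\end{theorem}

\begin{corollary}\label{cor}
Assume C1--C4, and let $b\ge b_0$ and $\varepsilon,\delta\in(0,1)$. Take $N=\lceil N_0(\varepsilon\delta^{1/2},b)\rceil$ and $n\ge2\kappa_cb^q\varepsilon^{-q_1-2}\delta^{-q_1/2-1}$. Then the average $Z$ of $n$ independent copies of $L_{\sigma,\mu,N}(b)$, drawn under $Q_N$, satisfies \eqref{eq:acc}.
\end{corollary}

\begin{remark}
By \eqref{eq:bias}, a relative bias of at most $\varepsilon$ needs only $N\ge(\kappa_0b/\varepsilon)^{1/\theta}$, and this exponent does not involve $d$. For $d=\beta^*=1$ the power of $b$ drops from just above $10$ to just above $2$. For comparison, Bisewski, Crommelin and Mandjes \cite{BCM} proved the bound $O(bN^{-1/2})$ for Brownian motion on $[0,1]$, and showed that $N$ must grow like $b^2$ in that case.
\end{remark}

\begin{remark}\label{rem:print}
Our statements differ from the wording of the arXiv version of \cite{LX} in two places. In both, the literal wording is false, and we follow the proofs given there.
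\begin{itemize}
\item[(i)] Theorem 1 of \cite{LX} is printed with the signs of $\varepsilon_0$ in $N_0$ reversed. Its proof, and the values of $q$ and $q_1$, use the signs above. Example~\ref{ex:sign} shows that the printed version fails for every $\varepsilon_0>0$.
\item[(ii)] Theorem 2 of \cite{LX} is worded for $N\ge N_0$, but its proof substitutes $N=N_0$ into a bound that grows like $N^{2d}$. Example~\ref{ex:thin} shows that, under C1--C4, \eqref{eq:var} cannot hold without an upper limit on $N$.
\end{itemize}
\end{remark}

The upper limit on $N$ can be dropped when $T$ has no thin parts, for instance when it is a convex body. The relevant condition is the volume condition in assumption (A4) of \cite{ABL}. The following supplement is not used in the proofs of the results above.

\begin{proposition}\label{prop:thick}
Assume C1--C4. Suppose that, for some $\kappa_T>0$, the set $\{s\in T:|s-t|\le\rho\}$ has Lebesgue measure at least $\kappa_T\rho^d$ for all $t\in T$ and $\rho\in(0,1]$. Then, with suitable $\kappa_c$ and $b_0$, \eqref{eq:var} holds for all $N\ge1$.
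\end{proposition}

\section{Examples}\label{sec:ex}

The two examples serve only to justify Remark~\ref{rem:print}.

\begin{example}\label{ex:sign}
Let $B$ be a standard Brownian motion, and take $T=[1,2]$, $f(t)=B(t)/\sqrt t$, $\sigma(t)=\sqrt t$ and $\mu=0$. Then C1--C4 hold with $\beta=\beta'=1$. We bound the bias from below as in \cite[Lemma 1]{BCM}.

Fix $b>0$, let $H$ be the hitting time of $b$, and condition on the path up to $H$ on the event $1<H<2$. The supremum over $T$ then exceeds $b$ almost surely. At the first lattice point after $H$, the path is below $b$ with probability $1/2$. By Sparre Andersen's theorem \cite[Section XII.7]{F}, the first $N$ partial sums of a random walk with continuous symmetric steps are all negative with probability $\binom{2N}{N}4^{-N}\ge1/(2\sqrt N)$. Applying this to the subsequent increments of $B$ along the lattice gives
\[
w_{\sigma,\mu}(b)-w_{\sigma,\mu,N}(b)\ge\frac{P(1<H<2)}{4\sqrt N}.
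\]
So for fixed $b$, a relative bias below $\varepsilon$ requires $N$ to be at least a constant times $\varepsilon^{-2}$. The order $\varepsilon^{-2+\varepsilon_0}$ does not suffice.
\end{example}

\begin{example}\label{ex:thin}
Let $T=[0,1]\cup\{2\}$. Set $f=X_1$ on $[0,1]$ and $f(2)=X_2$, where $X_1,X_2$ are independent standard normal variables, and let $\sigma,\mu$ be constant. Then C1--C4 hold and $|T_N|=N+2$. Fix $b$ so large that $b>\mu_u+\delta_b$. The function $l$ is bounded, vanishes on $(-\infty,0]$, and does not depend on $N$. By \eqref{eq:RN},
\[
E^{Q_N}L^2_{\sigma,\mu,N}(b)=E\,L_{\sigma,\mu,N}(b)\ge\frac{N+2}{\sup l}\,P(X_1\le0,\ \sigma X_2+\mu>b),
\]
which tends to infinity with $N$.
\end{example}

\section{Proofs of main results}\label{sec:proofs}

The symbols $\tk$ and $\te$ stand for positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, never depend on $b$, $N$, $\varepsilon$, $(\sigma,\mu)\in\mathcal C$ or the points of $T$ under consideration. We always take $b$ larger than such a constant. Write $w=w_{\sigma,\mu}(b)$, $w_N=w_{\sigma,\mu,N}(b)$, and
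\[
u(t)=\frac{b-\mu(t)}{\sigma(t)},\qquad Y(t)=f(t)-u(t),\qquad Y_N^*=\max_{t\in T_N}Y(t).
\]
Thus $w=P(\sup_TY>0)$ and $w_N=P(Y_N^*>0)$. From C1 and the definitions,
\begin{equation}\label{eq:u}
2\le u(t)\le\tk b,\qquad|u(s)-u(t)|\le\tk b|s-t|^\beta,\qquad\Pb(u(t))=P(Y(t)>0)\le w .
\end{equation}
Mills' inequality gives $\phi(z)/\Pb(z)\le z+1/z\le2z$ for $z\ge1$. Integrating from $x$ to $y$, we get
\begin{equation}\label{eq:mills}
\Pb(x)\le e^{y^2-x^2}\,\Pb(y),\qquad1\le x\le y .
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:disc}]
Suppose that $Y(t)>0$ for some $t$, since otherwise the estimator is zero. Let $(\varsigma,\nu)$ lie in the rectangle $[\sigma(t),\sigma(t)+\delta_b^2]\times[\mu(t),\mu(t)+\delta_b]$, and put $v=(b-\nu)/\varsigma$. Then
\begin{equation}\label{eq:v}
0\le u(t)-v=\frac{u(t)(\varsigma-\sigma(t))+\nu-\mu(t)}{\varsigma}=O(1/b).
\end{equation}
Hence $f(t)>v\ge1$ and $u(t)^2-v^2=O(1)$, so $\Pb(v)=O(w)$ by \eqref{eq:u} and \eqref{eq:mills}. The rectangle has area $a^3b^{-3}$, and $g(\varsigma)h(\nu)\ge\te$ on it. Therefore
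\begin{equation}\label{eq:l}
l(f(t))\ge\frac{\te}{b^3w}.
\end{equation}
By \eqref{eq:RN}, $dQ/dP\ge\te/(Mb^3w)$ on $\{\max_TY>0\}$. This gives unbiasedness and $L_{\sigma,\mu}(b)\le\kappa_pMb^3w$. Finally, $E^QL^2_{\sigma,\mu}(b)\le\kappa_pMb^3w\,E^QL_{\sigma,\mu}(b)=\kappa_pMb^3w^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bias}]
Fix $\theta\in(0,\beta^*/2)$. We use two lemmas, proved in Section~\ref{sec:lemmas}. The first says that a positive maximum is rarely small. The second says that $Y$ rarely drops by $N^{-\theta}$ between nearby points.

\begin{lemma}\label{lem:over}
For every nonempty finite $S\subset T$ and $\eta\in(0,1]$, we have $P(0<\max_SY\le\eta)\le\tk b\eta w$, where $\tk$ does not depend on $S$ or $\eta$.
\end{lemma}

\begin{lemma}\label{lem:pair}
There is a constant $c_1>0$ such that, if $b\le N^\theta$, $|x|\le1$, and $s,t\in T$ satisfy $|s-t|\le2\kappa_m/N$, then
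\[
P\big(Y(t)>x,\ Y(s)\le x-N^{-\theta}\big)\le e_N\,P(Y(t)>x),\qquad\text{where } e_N=\exp(-c_1N^{\beta^*-2\theta}).
\]
\end{lemma}

Clearly $0\le w_N\le w$. We may therefore assume $b\le N^\theta$, since otherwise \eqref{eq:bias} holds with any $\kappa_0\ge1$. As $T_N\subset T_{2N}$, we have $w_{2N}-w_N=P(Y^*_{2N}>0\ge Y_N^*)$. On this event, either $0<Y^*_{2N}\le N^{-\theta}$, or some $t\in T_{2N}$ has $Y(t)>N^{-\theta}$ while $Y\le0$ at a fixed nearest point of $T_N$ to $t$. Apply Lemma~\ref{lem:over} to the first case. For the second, use C2 and apply Lemma~\ref{lem:pair} with $x=N^{-\theta}$ to each $t$, noting that $P(Y(t)>x)\le w$. Since $e_N$ decays faster than any power of $N$,
\[
w_{2N}-w_N\le\tk bN^{-\theta}w+|T_{2N}|\,e_N\,w=O(bN^{-\theta})\,w .
\]
The same bound holds with $2^kN$ in place of $N$. The sets $T_{2^kN}$ increase with $k$, their union is dense in $T$ by C2, and $Y$ is continuous by C1 and C3. Hence $w_{2^kN}\uparrow w$, and
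\[
w-w_N=\sum_{k\ge0}(w_{2^{k+1}N}-w_{2^kN})\le\tk\,bN^{-\theta}w\sum_{k\ge0}2^{-k\theta}.
\]
This proves \eqref{eq:bias}.

For the second assertion, choose $1/\theta=2/\beta^*+\min(\varepsilon_0,1/\beta^*)$. Then $\theta\ge\beta^*/3$ and $N\ge N_0(\varepsilon,b)\ge b^{4/\beta^*}\varepsilon^{-1/\theta}$. Thus $\kappa_0bN^{-\theta}\le\kappa_0b^{-1/3}\varepsilon$, which is less than $\varepsilon/2$ once $b>(2\kappa_0)^3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:var}]
Apply Proposition~\ref{prop:disc} to $T_N$, and use $|T_N|=O(N^d)$ and $w_N\le w$. If $N\le N_0^2$, then $N^d\le N_0^{2d}=b^{q-6}\varepsilon^{-q_1}$, which gives \eqref{eq:var}. For large $b$ we have $N_0\ge2$, so $\lceil N_0\rceil\le N_0^2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
Use both theorems with $\varepsilon\delta^{1/2}$ in place of $\varepsilon$. The ratio $Z/w$ has squared bias at most $\varepsilon^2\delta/4$ and variance at most $\kappa_cb^q(\varepsilon\delta^{1/2})^{-q_1}/n\le\varepsilon^2\delta/2$. Markov's inequality for $(Z/w-1)^2$ gives \eqref{eq:acc}.
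\end{proof}

\subsection{Proofs of supporting lemmas}\label{sec:lemmas}

Both proofs use the same fact. For fixed $t$, the residuals $R_s=f(s)-r(s,t)f(t)$ are uncorrelated with $f(t)$, and so are jointly independent of it.

\begin{proof}[\bf Proof of Lemma~\ref{lem:over}]
Order $S$, and let $J$ be the first point at which $Y$ attains its maximum over $S$. Fix $t\in S$ and condition on $R=(R_s)_{s\in S}$. Each difference
\[
Y(t)-Y(s)=(1-r(s,t))f(t)-R_s+u(s)-u(t)
\]
is a nondecreasing function of $f(t)$. So the set of values of $f(t)$ for which $J=t$ and $Y(t)>0$ is either empty or an upper half-line with endpoint $x\ge u(t)$. In the latter case, \eqref{eq:mills} gives $\Pb(u(t)+\eta)\ge e^{-3\eta u(t)}\Pb(u(t))\ge e^{-\tk b\eta}\Pb(x)$, and hence
\[
P(J=t,\ Y(t)>\eta\mid R)=\min\{\Pb(x),\Pb(u(t)+\eta)\}\ge e^{-\tk b\eta}P(J=t,\ Y(t)>0\mid R).
\]
In the former case both probabilities vanish. Taking expectations and summing over $t$ yields $P(\max_SY>\eta)\ge e^{-\tk b\eta}P(\max_SY>0)$. The lemma follows, because $1-e^{-y}\le y$ and $P(\max_SY>0)\le w$.
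\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pair}]
Write $r=r(s,t)$. By C4, $1-r=O(N^{-\beta^*})$. Since $N\ge b^{1/\theta}$ is large, $r\ge0$. On the event in question, $f(t)>u(t)+x$ and $f(s)\le u(s)+x-N^{-\theta}$. Hence, by \eqref{eq:u},
\[
R_s\le-N^{-\theta}+u(s)-u(t)+(1-r)(u(t)+x)=-N^{-\theta}+O(bN^{-\beta^*})\le-\tfrac12N^{-\theta},
\]
where the last step uses $b\le N^\theta$ and $2\theta<\beta^*$. The variable $R_s$ is centered normal with variance $1-r^2=O(N^{-\beta^*})$, so the bound $\Pb(z)\le e^{-z^2/2}$ for $z\ge0$ gives $P(R_s\le-\frac12N^{-\theta})\le e_N$. As $R_s$ is independent of $Y(t)$, the lemma follows.
\end{proof}

This completes the proof of the main result.

\subsection{Proof of the supplement}

\begin{proof}[\bf Proof of Proposition~\ref{prop:thick}]
Take $\theta=\beta^*/3$ and $\gamma=\delta_b/(4\sigma_u)$. On the half of the rectangle where $\nu\ge\mu(t)+\delta_b/2$, the identity in \eqref{eq:v} gives $u(t)-v\ge\gamma$. So \eqref{eq:l} holds whenever $Y(t)>-\gamma$. Let $A$ be the proportion of points of $T_N$ at which $Y>-\gamma$, and let $F=\{Y_N^*>0\}$. By \eqref{eq:RN},
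\begin{equation}\label{eq:A}
E^{Q_N}L^2_{\sigma,\mu,N}(b)=E\,L_{\sigma,\mu,N}(b)\le\tk b^3w\,E[1/A;F].
\end{equation}
Choose an integer $K_0$ with $b^{1/\theta}\le K_0=O(b^{1/\theta})$ and $K_0^{-\theta}(1+\sum_{j\ge0}2^{-j\theta})\le\gamma$. We claim that, for a small constant $c>0$ and all integers $K\ge K_0$,
\begin{equation}\label{eq:claim}
P(F,\ A<cK^{-d})=O(K^{-d-1})\,w .
\end{equation}
For $K>N$ the event is empty, because $A\ge1/|T_N|\ge cN^{-d}$ on $F$.

Let $K\le N$. For $t\in T$ put $D_t=\{s\in T_N:|s-t|\le2\kappa_m/K\}$. By C2, the balls of radius $\kappa_m/N$ centered in $D_t$ cover $\{s\in T:|s-t|\le\kappa_m/K\}$. The volume condition therefore gives $|D_t|\ge\te(N/K)^d\ge2cK^{-d}|T_N|$ for small $c$. Set $x_k=-\sum_{j\ge k}(2^jK)^{-\theta}$, which lies in $[-\gamma,0]$. On $F$, continuity gives $Y^*_{2^kK}>0>x_k$ for all large $k$. So the event in \eqref{eq:claim} implies one of the following, according as $Y_K^*\le x_0$ or $Y_K^*>x_0$.
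\begin{itemize}
\item[(i)] For some $k\ge0$, we have $Y^*_{2^{k+1}K}>x_{k+1}$ and $Y^*_{2^kK}\le x_k=x_{k+1}-(2^kK)^{-\theta}$.
\item[(ii)] For some $t\in T_K$, we have $Y(t)>x_0$, while $Y(s)\le-\gamma\le x_0-K^{-\theta}$ for at least half of the points $s\in D_t$.
\end{itemize}
By \eqref{eq:u} and \eqref{eq:mills}, $P(Y(t)>-\gamma)=O(w)$ for every $t$. In (i), apply Lemma~\ref{lem:pair} to each point of $T_{2^{k+1}K}$ and a nearest point of $T_{2^kK}$. In (ii), apply it to each pair $(t,s)$, and use Markov's inequality for the number of such $s$. The total probability is $O(w)\sum_{k\ge0}(2^kK)^de_{2^kK}$, which proves \eqref{eq:claim}.

It follows that
\[
c\,E[1/A;F]\le K_0^dw+\sum_{K\ge K_0}\big((K+1)^d-K^d\big)P(F,\ c/A>K^d)=O(K_0^d)\,w .
\]
By \eqref{eq:A}, the second moment is $O(b^{3+3d/\beta^*})w^2$ for all $N$. Since $3+3d/\beta^*\le q$, this implies \eqref{eq:var}.
\end{proof}

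\begin{thebibliography}{99}

\bibitem{ABL} R.~J. Adler, J.~H. Blanchet and J.~Liu. Efficient Monte Carlo for high excursions of Gaussian random fields. \emph{Ann. Appl. Probab.} 22 (2012), 1167--1214.

\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{BCM} K.~Bisewski, D.~Crommelin and M.~Mandjes. Controlling the time discretization bias for the supremum of Brownian motion. arXiv:1705.06567, 2017.

\bibitem{BMNZ} K.~Borovkov, Y.~Mishura, A.~Novikov and M.~Zhitlukhin. Bounds for expected maxima of Gaussian processes and their discrete approximations. \emph{Stochastics} 89 (2017), 21--37. Numbering as in arXiv:1508.00099.

\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162 (2015), 47--70. Numbering as in arXiv:1301.4807.

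\bibitem{CCKn} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

\bibitem{F} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.

\bibitem{LL} X.~Li and J.~Liu. Rare-event simulation and efficient discretization for the supremum of Gaussian random fields. \emph{Adv. Appl. Probab.} 47 (2015), 787--816.

\bibitem{LX} X.~Li and G.~Xu. Uniformly efficient simulation for extremes of Gaussian random fields. arXiv:1708.09030, 2017.

\bibitem{N} F.~Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer, 2003.

\bibitem{Pit} V.~I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.

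\bibitem{Y} D.~Ylvisaker. A note on the absence of tangencies in Gaussian sample paths. \emph{Ann. Math. Statist.} 39 (1968), 261--262.

\end{thebibliography}

\end{document}
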